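# ONE VANDERMONDE MATRIX SUFFICES: A SHORT PROOF OF PROJECTION AND INTERPOLATION FOR POLYNOMIAL REWARDS IN RLHF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that, on a fixed candidate set, the regularized Bradley–Terry estimator with polynomial rewards is a Bregman projection of the unrestricted estimator, and equals it from an interpolation degree onward. The theorem also bounds this degree for all distinct features and determines it for generic ones. We prove the full statement in four short paragraphs. Removing the centering constraint at the outset reduces the claims about the estimators to setting a gradient to zero. The two claims about the degree then follow from one fact: a univariate Vandermonde matrix with distinct nodes is invertible. The matrix gives the worst-case bound, and its transpose gives the generic value.

## 1 INTRODUCTION

Reinforcement Learning from Human Feedback (RLHF) turns pairwise judgments into rewards, usually by fitting the Bradley–Terry (BT) model (Bradley & Terry, 1952). When labelers disagree, this fit acts as a voting rule. It can therefore be tested against Pareto optimality (PO), majority consistency (MC), pairwise majority consistency (PMC), and Condorcet consistency (CC).

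The outcome depends on the reward class. Linear rewards can fail PO (Ge et al., 2024), and so can polynomials of any prescribed degree (Hollender & Kraiczy, 2026). Anonymous (2026), henceforth *the source paper*, shows that the failure disappears when the degree is chosen after the candidates. Its main technical result, Theorem 5.1, identifies the polynomial estimator with the unrestricted one at all sufficiently high degrees. The proof draws on three appendices and uses separate constructions for the worst-case and generic degrees. This leads to our question:

*How few ingredients does the full theorem need?*

**Main result: one gradient and one matrix.** Appendix A.1 gives a self-contained proof under the same hypotheses, and Table 1 compares it with the original. There are two savings. First, we treat both estimators at once, on score spaces that contain the constant vector. No Hessian is computed, and the centering matrix never enters a first-order condition or a rank calculation. Second, both degree statements reduce to the same univariate matrix. This removes the multivariate Lagrange basis, the duality argument, and the union of exceptional sets.

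Table 1: The two proofs, claim by claim. Labels in parentheses are appendices of the source paper, and $T$ is the Vandermonde matrix.

| Claim | Source paper | This paper |
|---|---|---|
| Existence and uniqueness | Once for $r^\star$, and again on subspaces via the Hessian (A.1, B.1) | One argument for both |
| Moment equation | Centered optimality condition, then a sum of scores to remove $H$ (B.1) | Derivative in the coefficients |
| Bregman projection | Divergence equals excess loss (B.1) | Same identity |
| Order of $r^\star$ | Subtract and factor two first-order conditions (A.1) | One increasing function, as in Halpern et al. (2026) |
| Exact recovery | Rank identity for $V_k$ and $HV_k$ (C.1) | The two problems are identical |
| Worst-case degree | Multivariate Lagrange basis (C.1) | $T$ is invertible |
| Generic degree | Dual space, selection of points, a minor for each degree, finite union (C.1) | $T^\top$ is invertible |

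### 1.1 Related Work

The agreement between BT rankings and win counts in balanced tournaments goes back to Zermelo (1929) and Ford (1957). Siththaranjan et al. (2024) establish it for regularized reward learning, and Procaccia et al. (2025, Theorem 2.3) record the corresponding first-order equations. The shortest argument we know writes each score as an increasing function of its reward, as in Halpern et al. (2026, Theorem 1). We use that argument with a penalty term added. Inserting it into the source paper gives the simplest earlier proof of the full theorem known to us, and both savings above apply to that version too.

Two observations come from the source paper itself: the Bregman identity (its Eq. (B.1)) and the fact that the penalty centers the scores (its Appendix C.1). We reprove both and use the second as our starting point.

The interpolation facts are classical; Gasca & Sauer (2000) survey the subject. Separating points by a linear form is folklore. Evaluating monomials at powers of primes to obtain a transposed Vandermonde matrix is a device from sparse interpolation (Grigoriev & Karpinski, 1987; Ben-Or & Tiwari, 1988). Another short route to generic nonvanishing expands the determinant over permutations (see, e.g., Mandelshtam, 2025), but it leaves the worst-case bound to a second tool. Our contribution is the shorter proof assembled from these ideas, and we claim none of them individually as new.

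## 2 PRELIMINARIES

**The reward objective.** Fix $n\ge2$ candidates and $\lambda>0$. For $i\ne j$, let $q_{ij}\in[0,1]$ satisfy $q_{ij}+q_{ji}=1$, and put $b_i=\sum_{j\ne i}q_{ij}$. The loss of a reward vector $r\in\mathbb R^n$ is

$$F(r)=\sum_{i\ne j}q_{ij}\log\big(1+e^{r_j-r_i}\big)+\frac\lambda2\|r\|_2^2. \tag{2.1}$$

With $\sigma(t)=1/(1+e^{-t})$, define

$$A(r)=\sum_{i<j}\log(e^{r_i}+e^{r_j})+\frac\lambda2\|r\|_2^2,\qquad \widehat b_i(r)=\sum_{j\ne i}\sigma(r_i-r_j).$$

The identity $\log(1+e^{r_j-r_i})=\log(e^{r_i}+e^{r_j})-r_i$ and one differentiation give

$$F(r)=A(r)-\langle b,r\rangle,\qquad \nabla A(r)=\widehat b(r)+\lambda r. \tag{2.2}$$

The Bregman divergence of $A$ is $D_A(r,s)=A(r)-A(s)-\langle\nabla A(s),r-s\rangle$.

**Score spaces.** The candidates have distinct features $\phi_1,\dots,\phi_n\in\mathbb R^d$. For $k\ge1$, the matrix $V_k=(\phi_i^\alpha)_{i\in[n],\,|\alpha|\le k}$ has one column for each of the $\binom{d+k}{k}$ monomials of degree at most $k$. Thus $\mathrm{col}(V_k)$ consists of the value vectors of all polynomials of degree at most $k$, and it contains $\mathbf 1$. Let $H=I_n-\mathbf 1\mathbf 1^\top/n$. The unrestricted and degree-$k$ estimators are

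$$r^\star=\operatorname*{arg\,min}_{r\in\mathbf 1^\perp}F(r),\qquad r^{(k)}=\operatorname*{arg\,min}_{r\in\mathcal S_k}F(r),\qquad\text{where }\mathcal S_k=\mathrm{col}(HV_k).$$

**The Vandermonde matrix.** For distinct reals $t_1,\dots,t_n$, the matrix

$$T(t)=\big(t_i^{\,j-1}\big)_{i,j=1}^n$$

is invertible, because a nonzero polynomial of degree below $n$ cannot have $n$ roots.

## 3 POLYNOMIAL REWARD MODELS

The following is Theorem 5.1 of the source paper, including the ordering statement that it imports from its Theorem 3.1.

**Theorem 3.1** (Projection and interpolation; Anonymous, 2026)**.** *In the setting of Section 2, the following hold.*

1. *The estimators $r^\star$ and $r^{(k)}$, $k\ge1$, exist and are unique, and $r_i^\star>r_j^\star\iff b_i>b_j$.*
2. *For every $k\ge1$,*
$$V_k^\top\big(\widehat b(r^{(k)})-b+\lambda r^{(k)}\big)=0,\qquad r^{(k)}=\operatorname*{arg\,min}_{r\in\mathcal S_k}D_A(r,r^\star). \tag{3.1}$$
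3. *The degree $k_\ast=\min\{k:\operatorname{rank}V_k=n\}$ is at most $n-1$, and $r^{(k)}=r^\star$ for all $k\ge k_\ast$.*
4. *For $(\phi_1,\dots,\phi_n)$ outside a proper algebraic subset of $\mathbb R^{nd}$,*
$$k_\ast=k_0:=\min\Big\{k:\binom{d+k}{k}\ge n\Big\}.$$

The two degree statements differ in the choice of Vandermonde nodes. For the worst case, there is one node per *candidate*, obtained by projecting the features to a line. For the generic case, there is one node per *monomial*, obtained by evaluating it at the primes. The second choice also supplies explicit features that attain $k_0$ for every $n$ and $d$, namely $\phi_i=(2^{i-1},3^{i-1},5^{i-1},\dots)$.

**Axiomatic implications.** Suppose each voter strictly ranks all candidates, and let $P_{ij}$ be the fraction who prefer $i$ to $j$. Standard labels set $q_{ij}=P_{ij}$, so that $b$ is the Borda score. Majority labels set $q_{ij}$ to $1$, $\frac12$, or $0$ according as $P_{ij}$ is above, equal to, or below $\frac12$, so that $b$ is the Copeland score.

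PO requires $i$ to be ranked above $j$ whenever $P_{ij}=1$. MC requires first place for a candidate whom a strict majority ranks first. CC requires first place for a candidate who beats every rival by strict majority. PMC requires the output to be the strict majority relation whenever that relation is a linear order.

**Corollary 3.2** (Anonymous, 2026)**.** *For $k\ge k_\ast$, ranking by $r^{(k)}$ satisfies all four axioms under majority labels. Under standard labels it satisfies PO but can fail the other three.*

Appendix A.2 proves the corollary and checks that the bound $n-1$ is attained.

## 4 CONCLUSION

The projection and interpolation theorem needs strict convexity, a first-order condition, and the root bound for polynomials in one variable. The first two describe the estimators. The third, applied to candidates and then to monomials, gives both statements about the interpolation degree.

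## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Sections 2 and 3 list every hypothesis. The proofs in Appendix A invoke no result from the cited papers.

## A PROOFS FOR POLYNOMIAL REWARD MODELS

Appendix A.1 is the entire proof of the theorem. Appendix A.2 treats the statements that accompany it.

### A.1 Proof of Theorem 3.1

**Existence and recovery.** Let $W\subseteq\mathbb R^n$ be a subspace containing $\mathbf 1$. By Eq. (2.1), $F$ is $\frac\lambda2\|r\|_2^2$ plus a nonnegative smooth convex function, so it has a unique minimizer on $W$. Subtracting the mean stays in $W$, preserves all differences, and does not increase the norm. By uniqueness, the minimizer therefore lies in $HW\subseteq W$, and so it is also the unique minimizer on $HW$. Hence $r^{(k)}$ and $r^\star$ exist uniquely and minimize $F$ over all of $\mathrm{col}(V_k)$ and $\mathbb R^n$, respectively. For $k\ge k_\ast$ these two spaces are equal, so $r^{(k)}=r^\star$.

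**Projection and order.** By Eq. (2.2), setting the gradient of $\theta\mapsto F(V_k\theta)$ to zero gives the first equation in (3.1), and setting the gradient of $F$ to zero gives $\nabla A(r^\star)=b$. The latter implies $D_A(r,r^\star)=F(r)-F(r^\star)$, which proves the second equation in (3.1). In coordinates, $\nabla A(r^\star)=b$ reads

$$b_i=g(r_i^\star),\qquad g(s)=\lambda s-\tfrac12+\sum_{j=1}^n\sigma(s-r_j^\star),$$

where $-\frac12$ cancels the term $j=i$. Since $g$ is strictly increasing, $b$ and $r^\star$ have the same order.

**Worst-case degree.** Choose $u\in\mathbb R^d$ outside the finitely many hyperplanes $(\phi_i-\phi_j)^\perp$, $i\ne j$, so that the numbers $t_i=\langle u,\phi_i\rangle$ are distinct. The $n$ independent columns of $T(t)$ are the value vectors of $1,\langle u,z\rangle,\dots,\langle u,z\rangle^{n-1}$, so they lie in $\mathrm{col}(V_{n-1})$. Thus $k_\ast\le n-1$.

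**Generic degree.** For $k<k_0$, the matrix $V_k$ has fewer than $n$ columns, so $k_\ast\ge k_0$. Fix distinct exponents $\alpha_1,\dots,\alpha_n$ with $|\alpha_j|\le k_0$. The minor $\Delta=\det(\phi_i^{\alpha_j})_{i,j}$ of $V_{k_0}$ is a polynomial in the features, and $k_\ast=k_0$ wherever $\Delta\ne0$. To see that its zero set is proper, let $p=(p_1,\dots,p_d)$ list the first $d$ primes and take $\phi_i=(p_1^{i-1},\dots,p_d^{i-1})$. Then $\phi_i^{\alpha_j}=t_j^{\,i-1}$, where the integers $t_j=p^{\alpha_j}$ are distinct by unique factorization. At these features,

$$\Delta=\det T(t)^\top\ne0. \qquad\square$$

### A.2 Axioms and sharpness

*Proof of Corollary 3.2.* By Theorem 3.1, it suffices to examine the ranking by $b$. Say that $i$ *covers* $j$ if $q_{ij}=1$ and $q_{i\ell}\ge q_{j\ell}$ for all $\ell\notin\{i,j\}$, a weighted form of the usual covering relation of a tournament. Summing shows that this forces $b_i\ge b_j+1$.

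If $P_{ij}=1$, transitivity of each ballot gives $P_{i\ell}\ge P_{j\ell}$. Both labelings are nondecreasing functions of the vote share and send $1$ to $1$, so $i$ covers $j$. This proves PO for both.

Under majority labels, a Condorcet winner has weight $1$ against every rival and so covers each of them. This proves CC, and MC follows because a majority winner is a Condorcet winner. If the strict majority relation is a linear order, its transitivity makes each candidate cover all those below it. This proves PMC.

For the failure under standard labels, take the profile used in the source paper: three ballots $1\succ2\succ3$ and two ballots $2\succ3\succ1$. Candidate $1$ is the majority and Condorcet winner, and the majority order is $1\succ2\succ3$. However, $b=(6/5,\,7/5,\,2/5)$ puts candidate $2$ first. $\square$

**Sharpness.** If the features are collinear, $\phi_i=a+t_iv$, then every column of $V_k$ is a linear combination of the vectors $(t_i^{\,j})_{i\in[n]}$ with $0\le j\le k$. Hence $\operatorname{rank}V_k\le k+1$, and $k_\ast=n-1$.
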